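\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\gf}{\nabla f}
\newcommand{\hf}{\nabla^2 f}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\gthr}{g_{\mathrm{thres}}}

\title{A Short Proof that Stochastic Gradients Escape Saddles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Daneshmand, Kohler, Lucchi and Hofmann that SGD finds a second-order stationary point, at a dimension-free rate, when its stochastic gradients are correlated with the direction of most negative curvature. A single scalar telescoping sum bounds the probability of negative curvature by the mean-square displacement of the iterates, and the usual descent inequality bounds that displacement. No escape time is computed, and no decrease of the objective near a saddle has to be established. The same two estimates prove the companion theorem for gradient descent perturbed by stochastic gradient steps. In both results the logarithmic factors disappear.
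\end{abstract}

\section{Introduction}

We consider first-order methods for the problem
\begin{equation}
\min_{w\in\R^d}\ \big[f(w):=\E_{z\sim\mathcal P}[f_z(w)]\big],
\end{equation}
where $f$ is smooth, bounded below and possibly non-convex, and $\E[\gf_z(w)]=\gf(w)$. A small gradient does not rule out a saddle, so the goal is an $(\epsilon_g,\epsilon_h)$-\emph{second-order stationary point}, meaning a point $w$ with
\begin{equation}
\|\gf(w)\|\le\epsilon_g\qquad\text{and}\qquad\lmin(\hf(w))\ge-\epsilon_h .
\end{equation}

\paragraph{Intrinsic noise}
Many guarantees of this kind add isotropic noise to the iterates. \citet{dklh} showed that the sampling noise of SGD suffices under the following condition.

\begin{assumption}[Correlated Negative Curvature, CNC]\label{ass:cnc}
There is $\gamma>0$ such that, at every $w$, a unit eigenvector $v_w$ for the least eigenvalue of $\hf(w)$ satisfies $\E[\langle v_w,\gf_z(w)\rangle^2]\ge\gamma$.
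\end{assumption}

Their main theorem concerns SGD with a periodically enlarged step (CNC-SGD). A companion theorem concerns gradient descent with an occasional stochastic step (CNC-PGD). In both methods we call these special steps \emph{kicks}.

The original proofs distinguish three regimes of gradient and curvature. In the saddle regime they show, by contradiction, that $f$ drops by a prescribed amount within a prescribed time. To do so they expand the iterate into as many as four vector terms involving powers of the Hessian, estimate the cross terms, and tune the parameters until an exponential lower bound on the distance travelled overtakes an upper bound.

\paragraph{Contributions}
We prove both theorems, for the same algorithms and under the same assumptions, without an escape lemma. At a point of negative curvature, the correlation between the kick and the later position obeys an unstable scalar recursion. Since the iterates have bounded speed, this correlation grows at most linearly. The Taylor remainders must therefore cancel the kick, which forces the iterates to move (Lemma~\ref{lem:curv}). On average they move very little (Lemma~\ref{lem:move}), so few kicks occur at such points.

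Each of the two lemmas takes about half a page, and the main theorem follows from them in a few lines. Because there is no escape time to choose, the bounds also improve slightly (Table~\ref{tab:rates}).

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Analysis & $(\epsilon_g,\epsilon_h)$ & Steps\\
\midrule
CNC-PGD & \citet{dklh}, Theorem 1 & $(\epsilon,\sqrt\rho\,\epsilon^{2/5})$ & $\bigo(\epsilon^{-2}\log(1/\epsilon))$\\
CNC-PGD & Theorem~\ref{thm:pgd} below & $(\epsilon,\sqrt\rho\,\epsilon^{2/5})$ & $\bigo(\epsilon^{-2})$\\
\midrule
CNC-SGD & \citet{dklh}, Theorem 2 & $(\epsilon,\sqrt\rho\,\epsilon)$ & $\bigo(\epsilon^{-10}\log^2(1/\epsilon))$\\
CNC-SGD & Theorem~\ref{thm:sgd} below & $(\epsilon^2,\sqrt\rho\,\epsilon)$ & $\bigo(\epsilon^{-10})$\\
\bottomrule
\end{tabular}
\caption{Guarantees under the CNC condition, where $\rho$ is the Lipschitz constant of the Hessian. None of the bounds involves $d$.}
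\label{tab:rates}
\end{table}

\section{Background \& Related work}

\paragraph{Escaping with isotropic noise}
\citet{ge} and \citet{jin17} proved second-order rates for perturbed SGD and GD. \citet{jin19} gave a simple proof by coupling two trajectories, and \citet{fang} obtained faster rates for dispersive noise. These arguments use symmetry or anti-concentration of the perturbation, which Assumption~\ref{ass:cnc} does not require.

\paragraph{Escaping under the CNC condition}
The analysis of \citet{dklh} has been adapted to preconditioned methods \citep{staib}, policy gradients \citep{zhang}, momentum \citep{wang} and variance reduction \citep{liang}. These works retain the step of proving a sufficient change of the objective near a saddle. So does the mean-square analysis of \citet{vlaski}, which treats constant step sizes under additional conditions on the noise covariance. We know of no earlier proof under the CNC condition that avoids this step.

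\paragraph{Summing an unstable recursion to infinity}
Solving for an unstable coordinate in terms of its future is the idea behind the Lyapunov--Perron method. In stochastic approximation it is used to prove almost sure avoidance of unstable equilibria, see \citet{bd} and recently \citet{qiu}. Lemma~\ref{lem:curv} uses this idea quantitatively.

Our other ingredients are also borrowed. Freezing the Hessian at the saddle goes back to \citet{ge}. Correlating later iterates with the kick, and the favourable sign of the initial gradient, appear in vector form in the cross terms of \citet{dklh}. Lemma~\ref{lem:move} is an averaged version of their distance bound, an instance of the ``improve or localize'' principle of \citet{jin18}. Returning a random iterate follows \citet{gl}.

\section{GD Perturbed by a Stochastic Gradient Step}

Throughout, $\epsilon,\delta\in(0,1)$, and $\Delta>0$ is an upper bound on $f(w_0)-\inf f$. We use the smoothness conditions of \citet{dklh}.

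\begin{assumption}[Smoothness]\label{ass:smooth}
For some $L,\rho,\ell\ge1$, the function $f\in C^2$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $\|\gf_z(w)\|\le\ell$ for all $z$ and $w$.
\end{assumption}

In particular $\gamma\le\ell^2$ and $\lmin(\hf(w))\ge-L$. Both algorithms have a kick size $r$, an ordinary step size $\eta$ and a waiting time $n$, called $t_{\rm thres}$ in the original. They run for $T=Kn$ steps, where
\begin{equation}\label{eq:hK}
h:=L\ell^2r^2\qquad\text{and}\qquad K:=\lceil\Delta/h\rceil .
\end{equation}

\begin{algorithm}[ht]
\caption{CNC-PGD \citep{dklh}}\label{alg:pgd}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\IF{$\|\gf(w_t)\|^2\le\gthr$ and none of the previous $n-1$ steps was a kick}
\STATE $w_{t+1}\leftarrow w_t-r\gf_z(w_t)$ with a fresh sample $z$ \hfill (kick)
\ELSE
\STATE $w_{t+1}\leftarrow w_t-\eta\gf(w_t)$
\ENDIF
\ENDFOR
\STATE \textbf{return} one of $w_0,\dots,w_{T-1}$, chosen uniformly
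\end{algorithmic}
\end{algorithm}

\paragraph{Parameters}
With $\theta:=\epsilon^{2/5}$, we take
\begin{equation}\label{eq:pgdpar}
\eta=\frac1L,\qquad \gthr=\epsilon^2,\qquad
n=1+\Big\lceil\frac{2L}{\sqrt\rho\,\theta}\Big\rceil,\qquad
r=\min\Big\{\frac{\delta\gamma\theta^2}{500\,\ell^3L},\ \frac{\epsilon\sqrt{\delta n}}{5\,\ell L}\Big\}.
\end{equation}

\subsection{Convergence result for PGD}

\begin{theorem}\label{thm:pgd}
Under Assumptions~\ref{ass:cnc} and~\ref{ass:smooth}, the output of Algorithm~\ref{alg:pgd} with parameters \eqref{eq:pgdpar} is $(\epsilon,\sqrt\rho\,\epsilon^{2/5})$-second-order stationary with probability at least $1-\delta$. The number of steps is
\[
T=\bigo\Big((1+\Delta)\,\frac{\ell^4L^2}{(\delta\gamma\epsilon)^2}\Big).
\]
\end{theorem}

\paragraph{Remark}
In both of our theorems $\bigo$ hides only an absolute constant. The original bound, which treats $\Delta$ as a constant, is larger by a factor $L^2$ and a logarithm.

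\subsection{Curvature and displacement}\label{sec:core}

This subsection applies to both algorithms. We let the algorithm run forever and write its steps as $w_{t+1}=w_t-\eta_tg_t$. Here $\eta_t\in\{\eta,r\}$, and $g_t$ is either $\gf(w_t)$ or a fresh stochastic gradient at $w_t$. The type of step $t$ is determined by the history $\F_t$ before it.

We measure time by accumulated step size:
\[
s_t:=\eta_0+\dots+\eta_{t-1},\qquad w(x):=w_t\quad\text{for }s_t\le x<s_{t+1}.
\]
Let $\sigma_1<\sigma_2<\cdots$ be the times at which the kicks start, and put $\sigma_0:=0$. \emph{Epoch} $k$ is the interval $[\sigma_k,\sigma_{k+1})$. For SGD all these times are deterministic. Besides Assumptions~\ref{ass:cnc} and~\ref{ass:smooth}, the three lemmas below assume that, for some $\tau>0$:
\begin{itemize}
\item[(a)] $\eta\le1/L$ and $r\le1/(2L)$;
\item[(b)] there are infinitely many kicks, and $\sigma_{k+1}-\sigma_k\ge\tau$ for all $k\ge1$;
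\item[(c)] in each epoch, the sum of $\eta_t^2$ over the stochastic steps is at most $2r^2$.
\end{itemize}

\paragraph{Negative curvature forces movement}
The first estimate is the only place where the CNC condition enters. It holds whatever the size of the gradient.

\begin{lemma}\label{lem:curv}
Let $\mu>0$ and $k\ge1$, and condition on the history before the $k$-th kick. If $\lmin(\hf(w(\sigma_k)))<-\mu$, then
\[
\gamma r\le\frac{3\ell\rho}{4}\int_0^\infty2^{-\mu x}\,\E\|w(\sigma_k+x)-w(\sigma_k)\|^2\,dx .
\]
\end{lemma}

\paragraph{The average movement is small}
Let $\sigma$ be one of $\sigma_1,\dots,\sigma_K$, with the index chosen uniformly and independently of the run. Define
\[
G_k:=\E\int_{\sigma_k}^{\sigma_{k+1}}\|\gf(w(x))\|^2\,dx,
\qquad
D(x):=\E\|w(\sigma+x)-w(\sigma)\|^2 .
\]

\begin{lemma}\label{lem:move}
We have $G_0+\dots+G_K\le6Kh$, and $D(x)\le4h\lceil x/\tau\rceil(3x+1/L)$ for all $x\ge0$.
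\end{lemma}

Both lemmas are proved in the Appendix.

\paragraph{Joint analysis}
Inserting the second estimate into the first bounds the probability of negative curvature directly.

\begin{lemma}\label{lem:prob}
For every $\mu\ge1/\tau$,
\[
\Prob\big[\lmin(\hf(w(\sigma)))<-\mu\big]\le\frac{84\,\ell^3L\rho\,r}{\gamma\mu^2}.
\]
\end{lemma}

\begin{proof}
Call this probability $p$. If $\mu\ge L$, then $p=0$. Otherwise Lemma~\ref{lem:move} gives $D(x)\le(4h/\mu)(1+\mu x)(1+3\mu x)$. Averaging Lemma~\ref{lem:curv} over the history and over $k$ yields
\[
\gamma r\,p\le\frac{3\ell\rho}4\int_0^\infty2^{-\mu x}D(x)\,dx
\le\frac{3\ell\rho h}{\mu^2}\int_0^\infty2^{-u}(1+u)(1+3u)\,du .
\]
The last integral equals $1/\ln2+4/\ln^22+6/\ln^32<28$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pgd}}

Put $\mu:=\sqrt\rho\,\theta/2$ and $\tau:=(n-1)/L\ge1/\mu$. The kicks never stop, because a gradient step with $\|\gf\|^2>\gthr$ lowers $f$ by at least $\gthr/(2L)$. Each kick is followed by at least $n-1$ gradient steps. Hence (a)--(c) hold, and the first $T$ steps lie in epochs $0,\dots,K$.

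\paragraph{Large gradients}
A step with $\|\gf(w_t)\|^2>\gthr$ has size $1/L$. By Lemma~\ref{lem:move}, the expected number of such $t<T$ is at most $6KhL/\gthr$.

\paragraph{Negative curvature}
Every other $t<T$ comes $i$ steps after a kick, for some $0\le i<n$. Thus $w_t=w(\sigma_k+x_i)$ with $1\le k\le K$, where $x_0=0$ and $x_i=r+(i-1)/L\le\tau$ for $i\ge1$. The Hessian is $\rho$-Lipschitz, so $\lmin(\hf(w_t))<-2\mu$ requires
\[
\lmin(\hf(w(\sigma_k)))<-\mu\qquad\text{or}\qquad\|w(\sigma_k+x_i)-w(\sigma_k)\|>\mu/\rho .
\]

\paragraph{Probabilistic bound}
There are $Kn=T$ pairs $(k,i)$. We bound the first alternative by Lemma~\ref{lem:prob}, and the second by Markov's inequality with $D(x_i)\le12hn/L$. Together with the large gradients, the output fails with probability at most
\begin{equation}\label{eq:fail}
\frac{6L^2\ell^2r^2}{n\,\gthr}+\frac{336\,\ell^3Lr}{\gamma\theta^2}+\frac{48\,\rho\,\ell^2r^2n}{\theta^2}.
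\end{equation}
By \eqref{eq:pgdpar}, the first two terms are at most $0.24\,\delta$ and $0.68\,\delta$. If $\sqrt\rho\,\theta\ge L$, the curvature condition always holds and only the first term is needed. Otherwise $n\le4L/(\sqrt\rho\,\theta)$, and since $\ell r\le\delta\theta^2/(500L)$, the third term is at most $192\,\delta^2/500^2$. The total is less than $\delta$.

Finally, $h\le1$ gives $T\le(1+\Delta)n/h$. From $n\le4L/\theta$ and $\theta^5=\epsilon^2$ we get
\[
\frac nh=\max\Big\{\frac{500^2\,n\,\ell^4L}{\delta^2\gamma^2\theta^4},\ \frac{25L}{\delta\epsilon^2}\Big\}\le\frac{10^6\,\ell^4L^2}{(\delta\gamma\epsilon)^2},
\]
which completes the proof. \qed

\paragraph{Remark}
The bound \eqref{eq:fail} holds whenever $n\ge1+L/\mu$, $\gthr\le\epsilon^2$ and $r\le1/(2L)$. For the parameters in Table~2 of \citet{dklh}, its terms are $6c_1^2\delta/c_3$, $336c_1\delta/L$ and a quantity that vanishes as $\epsilon\to0$. So for small $\epsilon$ the proof also covers that choice, with its absolute constants adjusted.

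\section{SGD without Added Noise}

We now come to the main theorem. Its proof uses only Section~\ref{sec:core}.

\begin{algorithm}[ht]
\caption{CNC-SGD \citep{dklh}}\label{alg:sgd}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE $\eta_t\leftarrow r$ if $n$ divides $t+1$ (kick), and $\eta_t\leftarrow\eta$ otherwise
\STATE $w_{t+1}\leftarrow w_t-\eta_t\gf_z(w_t)$ with a fresh sample $z$
\ENDFOR
\STATE \textbf{return} the starting point of one of the $K$ kicks, chosen uniformly
\end{algorithmic}
\end{algorithm}

\paragraph{Parameters}
We keep $K$ as in \eqref{eq:hK} and require
\begin{equation}\label{eq:sgdpar}
r=\frac{\delta\gamma\epsilon^2}{96\,\ell^3L},\qquad n\eta\ge\frac1\epsilon,\qquad n\eta^2\le r^2 .
\end{equation}

\begin{theorem}\label{thm:sgd}
Under Assumptions~\ref{ass:cnc} and~\ref{ass:smooth}, for any parameters satisfying \eqref{eq:sgdpar}, the output of Algorithm~\ref{alg:sgd} is $(\epsilon^2,\sqrt\rho\,\epsilon)$-second-order stationary with probability at least $1-\delta$. The choice $n=\lceil(r\epsilon)^{-2}\rceil$, $\eta=1/(n\epsilon)$ satisfies \eqref{eq:sgdpar} and gives
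\[
T=\bigo\Big((1+\Delta)\,\frac{L^3\ell^{10}}{\delta^4\gamma^4}\,\epsilon^{-10}\Big).
\]
\end{theorem}

\paragraph{Remarks}
Since $\epsilon^2\le\epsilon$, this contains Theorem~2 of \citet{dklh}, whose bound has an additional squared logarithm. Their parameters are covered as well. Up to rounding, our $r$ and $K$ are the values in their appendix, where $n\eta$ is $1/\epsilon$ times a logarithm and $\eta$ is constrained by $n\eta^2\le r^2$. With logarithmic factors in the rate, the gradient accuracy $\epsilon^2$ already appears in \citet{staib}.

\begin{proof}
By \eqref{eq:sgdpar} we have $\eta\le r\le1/(2L)$, and (a)--(c) hold with $\tau=1/\epsilon$. The output is $w(\sigma)$. Lemma~\ref{lem:prob} with $\mu=\sqrt\rho\,\epsilon$ shows that the curvature condition fails with probability at most $84\delta/96=7\delta/8$.

For the gradient, $L$-smoothness gives
\[
\E\|\gf(w(\sigma))\|^2\le2\,\E\|\gf(w(\sigma+x))\|^2+2L^2D(x).
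\]
Average this over $x\in[0,1/L]$. Since $1/L\le\tau$, Lemma~\ref{lem:move} yields
\[
\E\|\gf(w(\sigma))\|^2\le2L\cdot6h+2L^2\cdot\frac{16h}L=44(L\ell r)^2\le\frac{\delta\epsilon^4}8 ,
\]
where the last step uses $\gamma\le\ell^2$. By Markov's inequality, $\|\gf(w(\sigma))\|>\epsilon^2$ has probability at most $\delta/8$.

For the stated $n$ and $\eta$ we have $n\eta^2=1/(n\epsilon^2)\le r^2$ and $T\le(1+\Delta)n/h\le2(1+\Delta)/(L\ell^2r^4\epsilon^2)$, which is the claimed bound.
\end{proof}

\section{Conclusion}

Both convergence theorems under the CNC condition follow from comparing two estimates of the mean-square displacement after a kick. Negative curvature bounds a discounted integral of it from below, and the descent inequality bounds its average from above. The lower bound is linear in the mean-square displacement, so it can be averaged over the run directly. This replaces the escape lemma and its thresholds. We do not know whether the exponent $10$ is optimal for Algorithm~\ref{alg:sgd}.

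\begin{thebibliography}{99}\small

\bibitem[Brandi\`ere and Duflo(1996)]{bd}
O.~Brandi\`ere and M.~Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Annales de l'I.H.P. Probabilit\'es et Statistiques}, 32(3):395--427, 1996.

\bibitem[Daneshmand et~al.(2018)]{dklh}
H.~Daneshmand, J.~Kohler, A.~Lucchi, and T.~Hofmann. Escaping saddles with stochastic gradients. In \emph{ICML}, 2018. We refer to the version of arXiv:1803.05999 whose Theorem~2 has rate $\epsilon^{-10}$.

\bibitem[Fang et~al.(2019)]{fang}
C.~Fang, Z.~Lin, and T.~Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. arXiv:1902.00247, 2019.

\bibitem[Ge et~al.(2015)]{ge}
R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. In \emph{COLT}, 2015.

\bibitem[Ghadimi and Lan(2013)]{gl}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

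\bibitem[Jin et~al.(2017)]{jin17}
C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan. How to escape saddle points efficiently. In \emph{ICML}, 2017.

\bibitem[Jin et~al.(2018)]{jin18}
C.~Jin, P.~Netrapalli, and M.~I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. In \emph{COLT}, 2018.

\bibitem[Jin et~al.(2019)]{jin19}
C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade, and M.~I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. arXiv:1902.04811, 2019.

\bibitem[Liang et~al.(2021)]{liang}
G.~Liang, Q.~Tong, C.~Zhu, and J.~Bi. Escaping saddle points with stochastically controlled stochastic gradient methods. arXiv:2103.04413, 2021.

\bibitem[Qiu et~al.(2026)]{qiu}
J.~Qiu, B.~Ma, A.~Milzarek, and J.~Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov--Perron framework. arXiv:2608.03001, 2026.

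\bibitem[Staib et~al.(2019)]{staib}
M.~Staib, S.~Reddi, S.~Kale, S.~Kumar, and S.~Sra. Escaping saddle points with adaptive gradient methods. arXiv:1901.09149, 2019.

\bibitem[Vlaski and Sayed(2019)]{vlaski}
S.~Vlaski and A.~H. Sayed. Second-order guarantees of stochastic gradient descent in non-convex optimization. arXiv:1908.07023, 2019.

\bibitem[Wang et~al.(2020)]{wang}
J.-K. Wang, C.-H. Lin, and J.~Abernethy. Escaping saddle points faster with stochastic momentum. In \emph{ICLR}, 2020. arXiv:2106.02985.

\bibitem[Zhang et~al.(2019)]{zhang}
K.~Zhang, A.~Koppel, H.~Zhu, and T.~Ba\c{s}ar. Global convergence of policy gradient methods to (almost) locally optimal policies. arXiv:1906.08383, 2019.

\end{thebibliography}

\appendix
\part*{Appendix}

\section{Preliminaries}

We use the two standard Taylor bounds, obtained by integrating the Lipschitz conditions of Assumption~\ref{ass:smooth} along a segment:
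\begin{gather}
f(w+u)\le f(w)+\langle\gf(w),u\rangle+\tfrac L2\|u\|^2,\label{eq:t1}\\
\|\gf(w+u)-\gf(w)-\hf(w)u\|\le\tfrac\rho2\|u\|^2.\label{eq:t2}
\end{gather}

\section{Curvature analysis}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Restart the step counter and the clock at the kick, so that $\eta_0=r$. Let $v:=v_{w_0}$ have eigenvalue $-\lambda$, so that $\mu<\lambda\le L$. Define the scalars
\[
\xi:=\langle v,g_0\rangle,\qquad
y_t:=\langle v,\gf(w_0)\rangle-\lambda\langle v,w_t-w_0\rangle,\qquad
e_t:=\langle v,\gf(w_t)\rangle-y_t .
\]
Thus $y_t$ is the $v$-component of the linearized gradient, and $|e_t|\le\frac\rho2\|w_t-w_0\|^2$ by \eqref{eq:t2}. The update reads $y_{t+1}=y_t+\lambda\eta_t\langle v,g_t\rangle$. Since $y_0=\E\xi$, the CNC condition gives
\begin{equation}\label{eq:start}
\E[\xi y_1]=(\E\xi)^2+\lambda r\,\E[\xi^2]\ge\lambda r\gamma .
\end{equation}
For $t\ge1$ we have
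\[
\E[y_{t+1}\mid\F_t]=(1+\lambda\eta_t)\,y_t+\lambda\eta_te_t .
\]
Put $q_t:=\prod_{i=1}^t(1+\lambda\eta_i)^{-1}$. Multiply by $q_t\xi$, which is $\F_t$-measurable, take expectations and telescope:
\begin{equation}\label{eq:tele}
\E[q_t\xi y_{t+1}]=\E[\xi y_1]+\lambda\sum_{i=1}^t\E[\eta_iq_i\xi e_i].
\end{equation}
Because $1+a\ge2^a$ for $a\in[0,1]$, and $\mu\eta_i\le1$ and $\mu r\le\frac12$ by (a),
\begin{equation}\label{eq:disc}
q_t\le2^{-\mu(s_{t+1}-r)}\le\tfrac32\cdot2^{-\mu s_{t+1}} .
\end{equation}
Moreover $|\xi y_{t+1}|\le\ell^2(1+\lambda s_{t+1})$ and $s_{t+1}\ge t\min\{\eta,r\}$. So the left side of \eqref{eq:tele} tends to zero as $t\to\infty$. With \eqref{eq:start} and $|\xi|\le\ell$, this leaves
\[
\gamma r\le\frac{\ell\rho}2\,\E\sum_{i\ge1}\eta_iq_i\|w_i-w_0\|^2 .
\]
By \eqref{eq:disc}, $\eta_iq_i\le\frac32\int_{s_i}^{s_{i+1}}2^{-\mu x}\,dx$, and $w(x)=w_i$ on $[s_i,s_{i+1})$. The lemma follows.
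\end{proof}

\section{Displacement analysis}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Let $\zeta_t:=g_t-\gf(w_t)$. It vanishes on exact steps. On stochastic steps it has conditional mean zero and conditional second moment at most $\ell^2$. By \eqref{eq:t1} and $\eta_t\le1/L$,
\[
\E[f(w_{t+1})\mid\F_t]\le f(w_t)-\frac{\eta_t}2\|\gf(w_t)\|^2+\frac L2\eta_t^2\,\E[\|\zeta_t\|^2\mid\F_t].
\]
The epoch containing step $t$ is determined by $\F_t$. We may therefore sum over the steps $t<M$ in epochs $0,\dots,m$, take expectations and let $M\to\infty$. By (c), the last term contributes at most $h$ per epoch. Since $\Delta\le Kh$,
\begin{equation}\label{eq:energy}
G_0+\dots+G_m\le2\Delta+2(m+1)h\le2h(K+m+1).
\end{equation}
Taking $m=K$ proves the first claim.

The second claim is trivial for $x=0$. Fix $x>0$ and $k\ge1$, and put $j:=\lceil x/\tau\rceil$. Then
\[
w(\sigma_k)-w(\sigma_k+x)=\sum_{t\in I}\eta_t\gf(w_t)+\sum_{t\in I}\eta_t\zeta_t,
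\qquad I:=\{t:\ \sigma_k\le s_t,\ s_{t+1}\le\sigma_k+x\}.
\]
The steps in $I$ have total size at most $x$, and by (b) they lie in epochs $k,\dots,k+j-1$. The event $\{t\in I\}$ belongs to $\F_t$, so the second sum has orthogonal increments. Applying Cauchy--Schwarz to the first sum and (c) to the second,
\[
\E\|w(\sigma_k+x)-w(\sigma_k)\|^2\le2x\,(G_k+\dots+G_{k+j-1})+4j\ell^2r^2 .
\]
Now average over $k=1,\dots,K$. Each $G_i$ occurs at most $\min\{j,K\}$ times, so \eqref{eq:energy} with $m=K+j-1$ gives
\[
D(x)\le2x\cdot\frac{\min\{j,K\}}K\cdot2h(2K+j)+\frac{4jh}L\le12\,xjh+\frac{4jh}L .\qedhere
\]
\end{proof}

\end{document}
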